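\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wb}{\bar{\w}}
\newcommand{\qb}{\bar{\q}}
\newcommand{\Regw}{\mathrm{Regret}_w}
\newcommand{\Regq}{\mathrm{Regret}_q}
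\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{Queue-GDRO}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimax Rates for Group Distributionally Robust Optimization\\ under Every Schedule of Sample Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group distributionally robust optimization (GDRO) with flexible sample queries, a learner may query $r_j$ of the $m$ groups in round $j$, and the environment chooses $r_j$. The error bound of Bai et al.\ (2025) for this setting is governed by the harmonic mean of the $r_j$. We show that the right quantity is
\[
\Phi_t=\min_{0\le\tau\le t}\left\{\frac{r_1+\dots+r_\tau}{m\log(m/\delta)}+\frac{t-\tau}{D^2G^2}\right\},
\]
where $D$ measures the domain, $G$ bounds the gradients, and $\delta$ is the failure probability. For convex losses, an anytime algorithm that computes at most one gradient per round has error $O(\Phi_t^{-1/2})$, even when the $r_j$ are chosen adaptively. For $DG\ge1$ and $\delta\le\min\{1/m,1/64\}$, we prove a matching lower bound for \emph{every} schedule $(r_j)$, valid for learners that know the schedule beforehand. If only the group risks are convex, the algorithm loses at most a logarithmic factor, and an inefficient variant is optimal once $\Phi_t\ge\log(m/\delta)$. The new rate improves the earlier one by a factor of up to $\sqrt m$. It also shows that the order of the sample sizes matters: permuting them can change the minimax error by a factor of order $m^{1/4}$.
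\end{abstract}

\section{Introduction}
A model with small average loss can still perform badly on some of the populations it serves. Group distributionally robust optimization (GDRO) guards against this by minimizing the largest risk among $m$ distributions $\cP_1,\dots,\cP_m$ \citep{Oren19,Sagawa20}:
\begin{equation}\label{eq:gdro}
\min_{\w\in\W}\max_{i\in[m]}\ \big\{R_i(\w)=\E_{\z\sim\cP_i}[\ell(\w;\z)]\big\}.
\end{equation}
For convex risks, the usual route to \eqref{eq:gdro} is the saddle-point problem \citep{Nemirovski09}
\begin{equation}\label{eq:saddle}
\min_{\w\in\W}\max_{\q\in\Delta_m}\ \Big\{\phi(\w,\q)=\sum_{i=1}^m q_iR_i(\w)\Big\},
\end{equation}
in which $\Delta_m$ is the probability simplex.

The number of groups that can be reached at once often fluctuates, for instance with the bandwidth of a federated system. \citet{Bai25} model this by \emph{flexible sample queries} (FSQ): in round $j$ the environment announces $r_j\in[m]$, and the learner picks that many groups to sample. Treating the domain size $D$ and the gradient bound $G$ as constants, their main theorem bounds the error of \textsc{Flex-GDRO} after $t$ rounds, with probability $1-\delta$, by
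\begin{equation}\label{eq:bai}
O\Bigg(\frac1t\sqrt{\sum_{j=1}^t\frac m{r_j}}\bigg(\sqrt{\log m}+\frac{\log(1/\delta)}{\sqrt{\log m}}\bigg)\Bigg).
\end{equation}
This is nearly optimal for a constant schedule. For a varying schedule, both available approaches have a weakness.
\begin{enumerate}
\item The bound \eqref{eq:bai} is dominated by the smallest rounds. If $r_j$ alternates between $1$ and $m$, it has the same order as for $r_j\equiv1$.
\item One can buffer samples until every group has supplied one, and then take a step of stochastic mirror descent (SMD). With $N_t=\sum_{j\le t}r_j$, the resulting bound is of order $\sqrt{m(D^2G^2+\log m)/N_t}$ at constant confidence. All samples now count equally, but the model complexity $D^2G^2$ is multiplied by $m$.
\end{enumerate}
Known lower bounds count only the total number of samples, so they do not say what a given schedule allows.

This paper answers that question. For $\Lambda,\Gamma>0$, and with $N_0=0$, define
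\begin{equation}\label{eq:Phi}
\Phi_t(\Lambda,\Gamma)=\min_{\tau\in\{0,\dots,t\}}\left\{\frac{N_\tau}{m\Lambda}+\frac{t-\tau}{\Gamma}\right\}.
\end{equation}
The two terms correspond to two tasks. Finding out which groups matter takes samples from all groups, and is limited by the total budget. Fitting the model to those groups takes many samples from each of them, and is limited by the number of rounds. The first task has to precede the second. Hence the learner fails if, for some $\tau$, there are too few samples up to round $\tau$ and too few rounds after it.

Our algorithm, \alg, shows that this is the only obstruction. It collects \emph{sweeps}, consisting of one sample per group, and keeps them in a queue. The $q$-player consumes one sweep after every $H\approx\Gamma/\Lambda$ updates of the $w$-player. The number of sweeps consumed by round $t$ is then of order $\Lambda\Phi_t(\Lambda,\Gamma)$. We make three contributions.
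\begin{enumerate}
\item We prove that \alg{} has error $O(\Phi_t(\Lambda,\Gamma)^{-1/2})$ with $\Lambda\asymp\log(m/\delta)$, for unknown and adaptive schedules (Theorem~\ref{thm:main}). For convex losses $\Gamma=D^2G^2$. Under the assumptions and conventions of \eqref{eq:bai}, the bound is $O(\sqrt{m\log(m/\delta)/N_t})$.
\item We prove a lower bound for each individual schedule (Theorem~\ref{thm:lower}). It determines the minimax error up to absolute constants when $\delta\le1/m$, and up to $O(\sqrt{\log m})$ at constant confidence.
\item We deduce that the minimax error is not determined by the multiset of sample sizes. We also exhibit a schedule on which our bound is smaller than both bounds above by a factor of order $m^{1/4}$ (Section~\ref{sec:examples}).
\end{enumerate}

\paragraph{Related Work.}
The closest work is \citet{Bai25}, whose setting and game formulation we adopt. Earlier algorithms draw $m$ samples per round \citep{Nemirovski09} or a constant number \citep{Haghtalab22,Soma22,Carmon22,Zhang23}. Lower bounds on the total sample size appear in \citet{Soma22} and \citet{Haghtalab22}. The latter also stress that the two players need different amounts of data, and \citet{Deng20} update the two players at different frequencies. To our knowledge, neither the rate \eqref{eq:Phi} nor a lower bound sensitive to the order of the sample sizes has appeared before. Appendix~\ref{app:related} gives more detail and credits the tools we use.

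\section{Preliminaries and Two-Player Game Formulation}\label{sec:prelim}
Let $m\ge2$, let $\W$ be a compact convex subset of a finite-dimensional space, and let $\nu_w$ be continuous and $1$-strongly convex on $\W$ for a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Samples lie in a standard Borel space. The first four assumptions are those of \citet{Bai25}.

\begin{assumption}\label{as:domain}
$\max_{\W}\nu_w-\min_{\W}\nu_w\le D^2$.
\end{assumption}
\begin{assumption}
$\|\nabla\ell(\w;\z)\|_*\le G$ for all $\w$ and $\z$.
\end{assumption}
\begin{assumption}
$\ell(\w;\z)\in[0,1]$ for all $\w$ and $\z$.
\end{assumption}
\begin{assumption}[Convex risks]\label{as:risk}
Each $R_i$ is convex, with (sub)gradient $\E_{\z\sim\cP_i}[\nabla\ell(\w;\z)]$ at $\w$.
\end{assumption}
Some statements use the following stronger condition, and say so explicitly.
\begin{assumption}[Convex losses]\label{as:loss}
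Each $\ell(\cdot;\z)$ is convex, with (sub)gradient $\nabla\ell(\w;\z)$ at $\w$.
\end{assumption}
By strong convexity, the diameter of $\W$ is at most $2\sqrt2D\le3D$. We measure a solution of \eqref{eq:saddle} by
\[
\epsilon_\phi(\wb,\qb)=\max_{\q\in\Delta_m}\phi(\wb,\q)-\min_{\w\in\W}\phi(\w,\qb)\in[0,1].
\]
This is at least the \emph{excess risk} $\max_iR_i(\wb)-\min_\w\max_iR_i(\w)$.

\begin{definition}[FSQ protocol]\label{def:fsq}
Round $t$ opens with the environment announcing $r_t\in[m]$, which may depend on the past and on outside randomness. The learner chooses a set of at most $r_t$ groups and receives one fresh sample from each.
\end{definition}

\paragraph{A Game Played in Blocks.}
We separate the clock of the game from the clock of the environment. The game runs in \emph{steps} $s=1,2,\dots$, and each run of $H$ consecutive steps forms a \emph{block}. The $q$-player holds $\q_b$ throughout block $b$. In step $s$, the $w$-player chooses $\w_s$ and faces $f_s=\phi(\cdot,\q_{\lceil s/H\rceil})$. Let $\uu_b$ be the average of the $H$ models of block $b$, and set
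\begin{align*}
\Regw(S)&=\sum_{s=1}^Sf_s(\w_s)-\min_{\w\in\W}\sum_{s=1}^Sf_s(\w),\\
\Regq(B)&=\max_{i\in[m]}\sum_{b=1}^BR_i(\uu_b)-\sum_{b=1}^B\phi(\uu_b,\q_b).
\end{align*}
After $B$ blocks, we output $\wb=\frac1B\sum_{b\le B}\uu_b$ and $\qb=\frac1B\sum_{b\le B}\q_b$. Two applications of Jensen's inequality give
\[
\max_iR_i(\wb)\le\frac1B\sum_{b\le B}\phi(\uu_b,\q_b)+\frac{\Regq(B)}B\le\frac1{BH}\sum_{s\le BH}f_s(\w_s)+\frac{\Regq(B)}B.
\]
Since $\frac1{BH}\sum_{s\le BH}f_s=\phi(\cdot,\qb)$, it follows that
\begin{equation}\label{eq:decomp}
\epsilon_\phi(\wb,\qb)\le\frac{\Regw(BH)}{BH}+\frac{\Regq(B)}B.
\end{equation}

\section{\alg{} for GDRO with FSQ}
We describe the two players first, and then the scheduler that supplies their samples. For $\delta\in(0,1)$, fix
\begin{equation}\label{eq:params}
K=6+\lfloor\log_2m\rfloor,\qquad\lambda=\ln\frac{2K}\delta,\qquad\Lambda=\lambda+\ln m,\qquad H=\lceil\Gamma/\Lambda\rceil,
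\end{equation}
with $\Gamma$ to be chosen in Theorem~\ref{thm:main}. Note that $\ln(m/\delta)\le\Lambda\le5\ln(m/\delta)$, $\lambda\ge1$ and $K\le3\Lambda$. All proofs are in Appendix~\ref{app:analysis}.

\subsection{Hedge for the $q$-player}
At the end of block $b$, the $q$-player opens the $b$-th sweep, which holds one sample $\z_b^{(i)}\sim\cP_i$ for each $i$. It runs Hedge \citep{Freund97} on the losses of the block averages:
\begin{equation}\label{eq:q}
q_{b,i}\propto\exp\Big(\sqrt{\ln(m)/b}\ \sum_{a<b}\ell(\uu_a;\z_a^{(i)})\Big).
\end{equation}
A sweep may have been collected long before it is opened. It has no influence on the iterates in the meantime, so it is independent of $\uu_b$.

\begin{lemma}\label{lem:q}
For every integer $n\ge1$ and every $x>0$, with probability at least $1-e^{-x}$,
\[
\max_{B\le n}\Regq(B)\le4\sqrt{n(x+\ln m)}.
\]
\end{lemma}

\subsection{FTRL for the $w$-player}
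In step $s$, we draw a group $c_s\sim\q_{\lceil s/H\rceil}$ and a sample $\zeta_s\sim\cP_{c_s}$. As in \citet{Bai25}, the $w$-player applies follow-the-regularized-leader (FTRL) to $\g_s=\nabla\ell(\w_s;\zeta_s)$:
\begin{equation}\label{eq:w}
\w_s=\argmin_{\w\in\W}\Big\{\frac D{G\sqrt s}\sum_{a<s}\inner{\g_a}\w+\nu_w(\w)\Big\}.
\end{equation}

To identify the minimax rate without Assumption~\ref{as:loss}, we also use a \emph{masked ensemble}. For a mask $\sigma=(\sigma_1,\sigma_2,\dots)$ with entries in $\{0,2\}$, let $\w_s^\sigma$ be the iterates of \eqref{eq:w} with $\g_a=\sigma_a\nabla\ell(\w_a^\sigma;\zeta_a)$. The ensemble plays
\begin{equation}\label{eq:ensemble}
\w_s=\sum_{\sigma\in\{0,2\}^{s}}\pi_s(\sigma)\w_s^\sigma,\qquad
\pi_s(\sigma)\propto\exp\Big(-\sqrt{\Lambda/s}\ \sum_{a<s}\ell(\w_a^\sigma;\zeta_a)\Big).
\end{equation}
It needs one sample per step, but exponential time.

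\begin{lemma}\label{lem:w}
Let Assumptions~\ref{as:domain}--\ref{as:risk} hold, let $n\ge1$ be an integer, and let $x>0$. With probability at least $1-e^{-x}$ we have $\max_{S\le n}\Regw(S)\le U$, where
\[
U=13DG\sqrt n+\begin{cases}
5DG\sqrt{nx}&\text{(a) for FTRL},\\
2\sqrt{nx}&\text{(b) for FTRL, under Assumption~\ref{as:loss}},\\
9\sqrt{n\Lambda}+6DG\Lambda&\text{(c) for the masked ensemble, if }x\le\Lambda.
\end{cases}
\]
\end{lemma}
\noindent\textbf{Remark:} Part (a) is a maximal form of the $w$-player bound of \citet{Bai25}. In (b) and (c), the leading confidence term is not multiplied by $DG$. This is needed to match the lower bound at small $\delta$.

\subsection{The scheduler and \alg}
Each round is used either to \emph{collect} samples for sweeps or to \emph{train} the $w$-player for one step. Collection needs a constant share of the samples, and training needs a constant share of the rounds. Simple alternation could give all large rounds to training. We therefore call $\lfloor\log_2r_t\rfloor$ the \emph{class} of round $t$, and alternate within each class. Algorithm~\ref{alg:main} gives the procedure.

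\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $s=0$ (steps taken) and $B=0$ (blocks closed)
\FOR{$t=1,2,\dots$}
\STATE Observe $r_t$
\IF{an even number of earlier rounds have the same class as round $t$}
\STATE \emph{Collect:} query the next $r_t$ groups in the cyclic order $1,\dots,m,1,\dots$, and store the $b$-th sample collected from group $i$ as $\z_b^{(i)}$
\ELSE
\STATE \emph{Train:} if $s<(B+1)H$, increase $s$ by one and carry out step $s$ of the $w$-player
\ENDIF
\IF{$s=(B+1)H$ and sweep $B+1$ is complete}
\STATE Increase $B$ by one, compute $\uu_B$, compute $\q_{B+1}$ by \eqref{eq:q}, and discard sweep $B$
\ENDIF
\STATE Output $\wb_t=\frac1B\sum_{b\le B}\uu_b$ and $\qb_t=\frac1B\sum_{b\le B}\q_b$ (any feasible pair if $B=0$)
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:queue}
Let $B_t$ be the value of $B$ after round $t$, and let $M_t=\min_{0\le\tau\le t}\{N_\tau/m+(t-\tau)/H\}$. On every run,
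\[
M_t/3-K/2\le B_t\le t/H.
\]
\end{lemma}
Substituting the three lemmas into \eqref{eq:decomp} leads to our upper bound.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:domain}--\ref{as:risk} hold, let $(r_j)$ be any process allowed by Definition~\ref{def:fsq}, and fix $t\ge1$. Run \alg{} with the parameters \eqref{eq:params}, and write $\Phi_t=\Phi_t(\Lambda,\Gamma)$ for the realized schedule. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] With FTRL and $\Gamma=D^2G^2\lambda$: \ $\epsilon_\phi(\wb_t,\qb_t)\le110/\sqrt{\Phi_t}$.
\item[(b)] With FTRL and $\Gamma=D^2G^2$, under Assumption~\ref{as:loss}: \ $\epsilon_\phi(\wb_t,\qb_t)\le110/\sqrt{\Phi_t}$.
\item[(c)] With the masked ensemble and $\Gamma=D^2G^2$: \ $\epsilon_\phi(\wb_t,\qb_t)\le130/\sqrt{\Phi_t}+72\sqrt\Lambda/\Phi_t$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} We have $\Phi_t\ge\sum_{j\le t}\min\{r_j/(m\Lambda),1/\Gamma\}\ge\sum_{j\le t}(m\Lambda/r_j+\Gamma)^{-1}$. Using the Cauchy--Schwarz inequality for the first bound below and $r_j\le m$ for the second,
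\[
\frac1{\sqrt{\Phi_t}}\le\min\Bigg\{\sqrt{\frac\Gamma t}+\frac1t\sqrt{\Lambda\sum_{j=1}^t\frac m{r_j}},\ \ \sqrt{\frac{m(\Gamma+\Lambda)}{N_t}}\Bigg\}.
\]
For constant $D$ and $G$, part (a) therefore gives $O(\sqrt{m\log(m/\delta)/N_t})$ and implies \eqref{eq:bai} under the same assumptions. The explicit form of \eqref{eq:bai} also has a term of order $m^2\sqrt{\log m}\log(m/\delta)/t$, which is absent here. The one point where (a) is weaker is that its $DG/\sqrt t$ term carries $\sqrt\lambda$ in place of $\sqrt{\ln(4/\delta)}$. The two differ by at most $O(\sqrt{\ln K})$, and have the same order when $\delta\le1/K$. Part (b) has neither factor.

\medskip
The guarantee extends to all rounds at once, at the price of an iterated logarithm.
\begin{theorem}\label{thm:uniform}
Let $\kappa_t=2\ln\log_2(4t)$. In case (a) of Theorem~\ref{thm:main}, with probability at least $1-\delta$, for all $t\ge1$,
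\[
\epsilon_\phi(\wb_t,\qb_t)\le\frac{110}{\sqrt{\Phi_t}}\sqrt{1+\frac{\kappa_t}\Lambda+\frac{D^2G^2\kappa_t}{\max\{\Gamma,\Lambda\}}}.
\]
In case (b), the same holds without the last term under the root.
\end{theorem}

\section{Lower Bounds for Every Schedule}
We now fix the schedule and reveal it to the learner. The learner knows $\W$ and $\ell$, sees its samples in full, and may store and reuse them without any computational limit.

\begin{theorem}\label{thm:lower}
Let $DG\ge1$, $\delta\le1/64$ and $r_1,\dots,r_t\in[m]$. Let $\epsilon$ be either of
\[
\epsilon_1=\frac1{256}\min\Big\{1,\ \Phi_t\big(\ln\tfrac1\delta,D^2G^2\big)^{-1/2}\Big\},\qquad
\epsilon_2=\frac1{24}\min\Bigg\{1,\ \frac{DG}{\sqrt m},\ \sqrt{\frac{m\ln(m/\delta)}{N_t}}\Bigg\}.
\]
For every learner, there is a Euclidean instance with affine losses, satisfying Assumptions~\ref{as:domain}--\ref{as:loss}, on which the excess risk after round $t$ is at least $\epsilon$ with probability greater than $\delta$.
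\end{theorem}

\noindent\textbf{Remark:} The main part is $\epsilon_1$. Its instance hides a vector of about $D^2G^2$ signs in one unknown group. With probability exceeding $\delta$, the first $\tau$ rounds fail to expose the group, and the remaining $t-\tau$ rounds are too few to learn the signs. The bound $\epsilon_2$ is a total-sample bound of the type proved by \citet{Haghtalab22}. We include it to cover constant $\delta$.

\medskip
Define the \emph{minimax error} of a schedule as the infimum of the $\epsilon$ for which some learner achieves $\epsilon_\phi\le\epsilon$ with probability at least $1-\delta$ on all admissible instances with parameters $m,D,G$.

\begin{corollary}\label{cor:minimax}
Let $DG\ge1$, $\delta\le1/64$, $L=\ln(m/\delta)$ and $\Phi=\Phi_t(L,D^2G^2)$. Suppose that
\begin{enumerate}
\item[(i)] $\delta\le1/m$, with an arbitrary schedule; or
\item[(ii)] $N_t\ge m^2L/(D^2G^2)$, and either $D^2G^2\le L$ or the schedule is non-increasing.
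\end{enumerate}
Then the minimax error under Assumptions~\ref{as:domain}--\ref{as:loss} is $\Theta(\min\{1,\Phi^{-1/2}\})$, with absolute constants. If $\Phi\ge L$, the same is true without Assumption~\ref{as:loss}.
\end{corollary}
In these regimes, knowing the schedule in advance is worth at most a constant factor.

\section{Examples}\label{sec:examples}
Take convex losses, $m\ge64$, $\delta=1/m$ and $t\ge mL$, and ignore rounding.

\paragraph{Alternating sample sizes.}
Let $DG=1$ and let $r_j$ alternate between $1$ and $m$. The minimax error is $\Theta(\sqrt{L/t})$, while \eqref{eq:bai} is of order $\sqrt{mL/t}$.

\paragraph{Early and late bursts.}
Let $D^2G^2=\sqrt m\,L$. Suppose $t/\sqrt m$ rounds have size $m$ and the others have size $1$. If the large rounds come first, the expression minimized in \eqref{eq:Phi} is concave in $\tau$, and comparing its endpoints gives $\Phi=t/(\sqrt mL)$. If they come last, the choice $\tau=t-t/\sqrt m$ gives $\Phi\le2t/(mL)$, and $\Phi\ge t/(mL)$ because each round contributes at least $1/(mL)$. The two minimax errors are thus
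\[
\Theta\big(m^{1/4}\sqrt{L/t}\big)\qquad\text{and}\qquad\Theta\big(m^{1/2}\sqrt{L/t}\big).
\]
The bounds for \textsc{Flex-GDRO} and buffered SMD are at least of the second order for both arrangements.

\section{Conclusion and future work}
The difficulty of GDRO under a schedule of sample queries is described by its worst split into an early part with few samples and a late part with few rounds. A queue placed between the two players attains the corresponding rate online. At constant confidence and outside the cases of Corollary~\ref{cor:minimax}, our bounds for convex losses can differ by $O(\sqrt{\log m})$, and the exact rate remains open. It is also open whether Theorem~\ref{thm:main}(c) can be attained efficiently.

\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2012)]{Agarwal12} A.~Agarwal, P.~L. Bartlett, P.~Ravikumar, and M.~J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Transactions on Information Theory}, 2012.
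\bibitem[Bai et~al.(2025)]{Bai25} H.~Bai, D.~Yu, S.~Li, H.~Luo, and L.~Zhang. Group distributionally robust optimization with flexible sample queries. arXiv:2505.15212, 2025.
\bibitem[Carmon and Hausler(2022)]{Carmon22} Y.~Carmon and D.~Hausler. Distributionally robust optimization via ball oracle acceleration. \emph{NeurIPS}, 2022.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Deng et~al.(2020)]{Deng20} Y.~Deng, M.~M. Kamani, and M.~Mahdavi. Distributionally robust federated averaging. \emph{NeurIPS}, 2020.
\bibitem[Freund and Schapire(1997)]{Freund97} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 1997.
\bibitem[Haghtalab et~al.(2022)]{Haghtalab22} N.~Haghtalab, M.~I. Jordan, and E.~Zhao. On-demand sampling: Learning optimally from multiple distributions. \emph{NeurIPS}, 2022. Revised version: arXiv:2210.12529.
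\bibitem[Le~Boudec and Thiran(2001)]{LeBoudec01} J.-Y. Le~Boudec and P.~Thiran. \emph{Network Calculus}. Springer, 2001.
\bibitem[Liu et~al.(2026)]{Liu26} Y.~Liu, Z.~Li, P.~You, and A.~Cherukuri. Communication-efficient distributionally robust federated averaging with multi-source data. arXiv:2611.20060, 2026.
\bibitem[Mannor and Tsitsiklis(2004)]{Mannor04} S.~Mannor and J.~N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 2004.
\bibitem[Marton(1986)]{Marton86} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 1986.
\bibitem[Nemirovski et~al.(2009)]{Nemirovski09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 2009.
\bibitem[Orabona(2023)]{Orabona23} F.~Orabona. A modern introduction to online learning. arXiv:1912.13213, 2023.
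\bibitem[Oren et~al.(2019)]{Oren19} Y.~Oren, S.~Sagawa, T.~B. Hashimoto, and P.~Liang. Distributionally robust language modeling. \emph{EMNLP}, 2019.
\bibitem[Sagawa et~al.(2020)]{Sagawa20} S.~Sagawa, P.~W. Koh, T.~B. Hashimoto, and P.~Liang. Distributionally robust neural networks for group shifts. \emph{ICLR}, 2020.
\bibitem[Seldin et~al.(2014)]{Seldin14} Y.~Seldin, P.~L. Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. \emph{ICML}, 2014.
\bibitem[Soma et~al.(2022)]{Soma22} T.~Soma, K.~Gatmiry, S.~Gupta, and S.~Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.
\bibitem[Tsybakov(2009)]{Tsybakov09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Zhang et~al.(2023)]{Zhang23} L.~Zhang, H.~Bai, P.~Zhao, T.~Yang, and Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization and beyond. arXiv:2302.09267, 2023.
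\end{thebibliography}

\appendix
\section{Related Work}\label{app:related}
\paragraph{Group distributionally robust optimization.}
\citet{Soma22} prove that $\Omega((D^2G^2+m)/\epsilon^2)$ oracle calls are necessary. \citet{Haghtalab22} and \citet{Zhang23} obtain upper bounds in which the model complexity and $m\log m$ add, using fully sequential sampling. \citet{Zhang23} also study budgets that differ across groups, whereas ours differ across rounds. An early version of \citet{Haghtalab22} reused one sample per group over $m$ iterations, and \citet{Zhang23} observed that this biases the estimates. We open each sweep only once. Several model updates per weight update are used to save communication in federated learning \citep{Deng20,Liu26}, with a fixed number of clients per round.

\paragraph{Prediction with limited advice.}
The sum $\sum_jm/r_j$ in \eqref{eq:bai} comes from prediction with limited advice \citep{Seldin14}, in which regret is charged in every round however little is observed. An optimization algorithm can wait for more data, so we do not pass through that problem.

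\paragraph{Techniques.}
Formulas like $M_t$ describe the output of a constant-rate server in network calculus \citep{LeBoudec01}. Lemma~\ref{lem:w} combines the ghost iterates of \citet{Nemirovski09}, adapted to FTRL by \citet{Bai25}, with the idea of \citet{Marton86} of conditioning on the bad event and paying in relative entropy. The bound $\epsilon_1$ joins a change of measure in the style of best-arm identification \citep{Mannor04} to a hypercube construction of the kind used in stochastic convex optimization \citep{Agarwal12}.

\section{Limitations and computational cost}
With FTRL, a round of \alg{} costs at most one gradient, one update \eqref{eq:w} and $m$ loss evaluations. The total number of loss evaluations is at most $N_t$. Unlike \textsc{Flex-GDRO}, the algorithm stores unopened sweeps, which may amount to $N_t$ samples, and it uses $\delta$ to set $H$. We have not optimized the constants and report no experiments.

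The bound $\epsilon_1$ uses the fact that a round yields at most one sample per group, as it does in \textsc{Flex-GDRO}. If repeated queries to a group within a round are allowed, our upper bounds still hold but need not be optimal.

\section{Analysis}\label{app:analysis}
For the upper bounds, draw three independent arrays in advance: the sweeps $\z_b^{(i)}\sim\cP_i$, training samples $\zeta_s^{(i)}\sim\cP_i$, and uniform variables used to select the $c_s$. Put $\zeta_s=\zeta_s^{(c_s)}$, and reveal each entry only when the algorithm asks for it. A requested entry is independent of the history, so the interaction has the law prescribed by Definition~\ref{def:fsq}. The infinite sequences $(\w_s)$ and $(\q_b)$ are functions of these arrays alone. \emph{The environment affects the output only through $B_t$.} Lemmas~\ref{lem:q} and~\ref{lem:w} refer to these infinite sequences.

\subsection{Supporting Lemmas}
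\begin{lemma}[{\citealp[Corollary~7.9]{Orabona23}}]\label{lem:ftrl}
Let $\nu$ be continuous and $1$-strongly convex on a compact convex set $\mathcal X$, let $\eta_1\ge\eta_2\ge\dots>0$, and let $\x_s=\argmin_{\x\in\mathcal X}\{\eta_s\sum_{a<s}\inner{\g_a}\x+\nu(\x)\}$. For every sequence $(\g_s)$, every $S$ and every $\x\in\mathcal X$,
\[
\sum_{s\le S}\inner{\g_s}{\x_s-\x}\le\frac{\nu(\x)-\min_{\mathcal X}\nu}{\eta_S}+\frac12\sum_{s\le S}\eta_s\|\g_s\|_*^2.
\]
\end{lemma}
Exponential weights is the case where $\nu$ is the relative entropy to the uniform distribution and the norm is $\ell_1$.

\begin{lemma}\label{lem:ghost}
Let $(\g_s)$ be adapted to a filtration $(\cH_s)$, with $\|\g_s\|_*\le2G$. Let $\w_s$ be given by \eqref{eq:w}, and let $\bar\g_s=\E[\g_s\mid\cH_{s-1}]$. For every stopping time $S\le n$,
\[
\E\max_{\w\in\W}\sum_{s\le S}\inner{\bar\g_s}{\w_s-\w}\le13DG\sqrt n.
\]
\end{lemma}
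\begin{proof}
Let $\vv_s$ be the FTRL iterates for the vectors $\bar\g_s-\g_s$, whose dual norms are at most $4G$, with step sizes $D/(4G\sqrt s)$. Write
\[
\inner{\bar\g_s}{\w_s-\w}=\inner{\g_s}{\w_s-\w}+\inner{\bar\g_s-\g_s}{\vv_s-\w}+\inner{\bar\g_s-\g_s}{\w_s-\vv_s}.
\]
By Lemma~\ref{lem:ftrl} and $\sum_{s\le n}s^{-1/2}\le2\sqrt n$, the first two terms sum to at most $5DG\sqrt n$ and $8DG\sqrt n$, for all $\w$. The third is a bounded martingale difference that does not involve $\w$, so its stopped sum has mean zero.
\end{proof}

We use the following facts on relative entropy \citep[Chapter~2]{Tsybakov09}, along with its chain rule, joint convexity and data-processing inequality. If $h=dQ/dP$, then
\begin{equation}\label{eq:info}
\mathrm{TV}(Q,P)\le\sqrt{\KL(Q\|P)/2},\qquad\int(\sqrt h-1)^2\,dP\le\KL(Q\|P).
\end{equation}
For Bernoulli laws, $\kl(p\|p')\le(p-p')^2/(p'(1-p'))$. This is at most $6(p-p')^2$ when $p'\in[1/4,3/4]$.

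\subsection{Proof of Lemma~\ref{lem:q}}
Let $Y_{b,i}=\ell(\uu_b;\z_b^{(i)})-\sum_kq_{b,k}\ell(\uu_b;\z_b^{(k)})\in[-1,1]$. Lemma~\ref{lem:ftrl} gives $\sum_{b\le B}Y_{b,i}\le2\sqrt{B\ln m}$ for all $B$ and $i$. Given the steps of blocks $1,\dots,b$ and the sweeps $1,\dots,b-1$, the mean of $Y_{b,i}$ is $R_i(\uu_b)-\phi(\uu_b,\q_b)$. The maximal Hoeffding--Azuma inequality \citep[Appendix~A]{CBL06}, for increments with range of length $2$, yields
\[
\PP\Big(\max_{B\le n}\sum_{b\le B}\big(R_i(\uu_b)-\phi(\uu_b,\q_b)-Y_{b,i}\big)>y\Big)\le e^{-y^2/(2n)}.
\]
Take $y=\sqrt{2n(x+\ln m)}$ and a union bound over $i$. The claim follows from $2+\sqrt2\le4$. \qed

\subsection{Proof of Lemma~\ref{lem:w}}
Let $\cG_s$ be generated by $(\zeta_a,c_a)_{a\le s}$ and the sweeps with index at most $s/H$. Then $\w_s$ and $f_s$ are $\cG_{s-1}$-measurable. Given $\cG_{s-1}$, the sample $\zeta_s$ has law $\mu_s=\sum_iq_{\lceil s/H\rceil,i}\cP_i$. Thus $f_s=\int\ell(\cdot;\z)\,d\mu_s$, and we write $\nabla f_s=\int\nabla\ell(\cdot;\z)\,d\mu_s$ for its subgradient.

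Suppose that $E=\{\max_{S\le n}\Regw(S)>U\}$ has probability greater than $e^{-x}$. Let $S$ be the first index at which the regret exceeds $U$, with $S=n$ outside $E$. This is a stopping time. Under $\QQ=\PP(\cdot\mid E)$ we have $\Regw(S)>U$ almost surely. We obtain a contradiction by proving $\E_\QQ\Regw(S)\le U$.

Let $Q_s$ be the law of $\zeta_s$ given $\cG_{s-1}$ under $\QQ$. Put $k_s=\KL(Q_s\|\mu_s)$ and $d_s=\mathrm{TV}(Q_s,\mu_s)$. We have $\KL(\QQ\|\PP)=\ln(1/\PP(E))\le x$. Apply the chain rule and drop the nonnegative terms belonging to the $c_s$ and the sweeps. Together with \eqref{eq:info} and Cauchy--Schwarz, this gives
\begin{equation}\label{eq:budget}
\E_\QQ\sum_{s\le n}k_s\le x,\qquad\E_\QQ\sum_{s\le n}d_s\le\sqrt{nx/2}.
\end{equation}

\paragraph{Part (a).}
Under $\QQ$, the conditional mean of $\g_s$ is $\bar\g_s=\int\nabla\ell(\w_s;\z)\,dQ_s$, and $\|\bar\g_s-\nabla f_s(\w_s)\|_*\le2Gd_s$. By convexity and the diameter bound, for all $\w$,
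\[
f_s(\w_s)-f_s(\w)\le\inner{\bar\g_s}{\w_s-\w}+6DGd_s.
\]
Lemma~\ref{lem:ghost}, applied under $\QQ$, and \eqref{eq:budget} give $\E_\QQ\Regw(S)\le13DG\sqrt n+6DG\sqrt{nx/2}\le U$.

\paragraph{Part (b).}
Now $\tilde f_s=\int\ell(\cdot;\z)\,dQ_s$ is convex, and $\bar\g_s$ is a subgradient of it at $\w_s$. Since the loss lies in $[0,1]$, we have $|\tilde f_s-f_s|\le d_s$ on $\W$. Hence
\[
f_s(\w_s)-f_s(\w)\le\inner{\bar\g_s}{\w_s-\w}+2d_s,
\]
and $\E_\QQ\Regw(S)\le13DG\sqrt n+\sqrt{2nx}\le U$.

\paragraph{Part (c).}
Here $\tilde f_s$ need not be convex. We compare the ensemble with a random mask that approximately undoes the change of measure. Let $h_s=dQ_s/d\mu_s$ and $\alpha_s=\min\{2,1/h_s(\zeta_s)\}$. Extend $\QQ$ by independent uniform variables $V_1,\dots,V_n$ on $[0,1]$. Set $\sigma_s^*=2$ if $V_s\le\alpha_s/2$, and $\sigma_s^*=0$ otherwise. Let $\cH_s$ be generated by $\cG_s$ and $V_1,\dots,V_s$. Given $\cH_{s-1}$, the sample $\zeta_s$ still has law $Q_s$, and $\w_s^*=\w_s^{\sigma^*}$ is determined.

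We need two elementary inequalities. For $h\ge0$, with $1/0=\infty$,
\begin{equation}\label{eq:elem}
(1-2h)_+\le2(\sqrt h-1)^2,\qquad h\big(\min\{2,1/h\}-1\big)^2\le6(\sqrt h-1)^2.
\end{equation}
The first follows from $2(\sqrt h-1)^2-(1-2h)=(2\sqrt h-1)^2$. In the second, the left side equals $(\sqrt h-1)^2(1+h^{-1/2})^2$ for $h\ge1/2$, and equals $h$ for $h<1/2$. In both cases it is at most $(1+\sqrt2)^2(\sqrt h-1)^2$.

\emph{The regret of $\w_s^*$.} Given $\cH_{s-1}$, the mean of $\sigma_s^*\nabla\ell(\w_s^*;\zeta_s)$ is $\int\min\{2h_s,1\}\nabla\ell(\w_s^*;\z)\,d\mu_s$. By \eqref{eq:elem} and \eqref{eq:info}, its distance from $\nabla f_s(\w_s^*)$ is at most $G\int(1-2h_s)_+\,d\mu_s\le2Gk_s$. Arguing as in part (a),
\begin{equation}\label{eq:maskregret}
\E_\QQ\max_{\w\in\W}\sum_{s\le S}\big(f_s(\w_s^*)-f_s(\w)\big)\le13DG\sqrt n+6DGx.
\end{equation}

\emph{Comparison with the ensemble.} Given $\cG_n$, the mask $\sigma^*$ has a product law $\rho$ on $\{0,2\}^n$. Let $\pi$ be uniform on this set. Then $\KL(\rho\|\pi)=\sum_{s\le n}\kl(\alpha_s/2\,\|\,1/2)\le\sum_{s\le n}(\alpha_s-1)^2$. By \eqref{eq:elem}, \eqref{eq:info} and \eqref{eq:budget}, we get $\E_\QQ\KL(\rho\|\pi)\le6x\le6\Lambda$.

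Extend each $\pi_s$ to $\{0,2\}^n$ by making the later coordinates uniform. These are the exponential-weights iterates for the losses $\sigma\mapsto\ell(\w_s^\sigma;\zeta_s)$. So Lemma~\ref{lem:ftrl} gives, on every run,
\[
\sum_{s\le S}\E_{\sigma\sim\pi_s}\ell(\w_s^\sigma;\zeta_s)\le\sum_{s\le S}\E_{\sigma\sim\rho}\ell(\w_s^\sigma;\zeta_s)+\sqrt{n/\Lambda}\,\KL(\rho\|\pi)+\sqrt{n\Lambda}.
\]
Take expectations under $\QQ$. The sum on the right becomes $\E_\QQ\sum_{s\le S}\ell(\w_s^*;\zeta_s)$, and the other two terms contribute at most $7\sqrt{n\Lambda}$. The event $\{s\le S\}$, the weights $\pi_s$, and the points $\w_s^\sigma$ and $\w_s^*$ are $\cH_{s-1}$-measurable. Replacing $\ell(\cdot;\zeta_s)$ by $f_s$ therefore changes each side by at most $\E_\QQ\sum_{s\le n}d_s$. Since $f_s(\w_s)\le\E_{\sigma\sim\pi_s}f_s(\w_s^\sigma)$ by convexity,
\[
\E_\QQ\sum_{s\le S}\big(f_s(\w_s)-f_s(\w_s^*)\big)\le7\sqrt{n\Lambda}+\sqrt{2nx}\le9\sqrt{n\Lambda}.
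\]
Adding \eqref{eq:maskregret} gives $\E_\QQ\Regw(S)\le U$. \qed

\subsection{Proof of Lemma~\ref{lem:queue}}
Let $s_j$ and $A_j$ be the numbers of steps taken and of sweeps completed by the end of round $j$. We always have $B_jH\le s_j\le(B_j+1)H$ and $s_j\le j$. This proves $B_t\le t/H$.

There are $J=K-5$ classes. Match each training round to the preceding round of its class. That round is a collection round and has at least half the size. Hence at least $N_j/3$ samples are collected by round $j$, and $A_j\ge N_j/(3m)-1$. Alternation within classes also implies that any $u$ consecutive rounds include at least $(u-J)/2$ training rounds.

Call round $j$ \emph{stalled} if $s_j=(B_j+1)H$. In that case sweep $B_j+1$ is incomplete, so $B_j\ge A_j$. Let $\tau$ be the last stalled round in $[t]$, or $0$ if there is none. In either case $B_\tau\ge A_\tau$. Every training round $j$ with $\tau+2\le j\le t$ carries out a step, because round $j-1$ is not stalled. Therefore
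\[
(B_t+1)H\ge s_t\ge B_\tau H+\frac{t-\tau-1-J}2.
\]
Dividing by $H\ge1$, we obtain
\[
B_t\ge\frac{N_\tau}{3m}+\frac{t-\tau}{2H}-2-\frac{J+1}2\ge\frac{M_t}3-\frac K2.
\]
This is the claimed lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
We first show that $M_t\ge\Lambda\Phi_t/2$. If $\Gamma\ge\Lambda$, this follows from $H\le2\Gamma/\Lambda$. Otherwise $H=1$, and $r_j\le m$ gives $M_t=N_t/m\ge\Lambda\Phi_t$.

The interval $[t/(6mH),\,2t/H]$ is deterministic and contains at most $K$ numbers of the form $n=2^a$ with integer $a\ge0$. For each of them, apply Lemma~\ref{lem:q} with horizon $n$ and Lemma~\ref{lem:w} with horizon $nH$, both with $x=\lambda$. All these bounds hold together with probability at least $1-2Ke^{-\lambda}=1-\delta$. We work on this event.

If $M_t<3K$, then $\Phi_t<6K/\Lambda\le18$, and the claims follow from $\epsilon_\phi\le1$. Otherwise, Lemma~\ref{lem:queue} shows that $B=B_t$ satisfies $B\ge M_t/6\ge\Lambda\Phi_t/12$, so that
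\begin{equation}\label{eq:omega}
\omega:=\sqrt{2\Lambda/B}\le5/\sqrt{\Phi_t}.
\end{equation}
Since $M_t\ge t/(mH)$ and $B\le t/H$, the least power of two $n\ge B$ lies in the interval above. Using $n\le2B$, $\Gamma\le H\Lambda$ and $1\le\lambda\le\Lambda$, we find
\[
\frac{\Regq(B)}B\le4\omega,\qquad
\frac{\Regw(BH)}{BH}\le\begin{cases}18\omega&\text{in case (a)},\\15\omega&\text{in case (b)},\\22\omega+6DG\Lambda/(BH)&\text{in case (c)}.\end{cases}
\]
In case (c), $H\ge\max\{1,D^2G^2/\Lambda\}\ge DG/\sqrt\Lambda$. The last term is thus at most $6\Lambda^{3/2}/B\le72\sqrt\Lambda/\Phi_t$. The theorem now follows from \eqref{eq:decomp} and \eqref{eq:omega}. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}
Apply the two regret lemmas as above, but for every $n=2^a$ with $a\ge0$, and with $x=\lambda+2\ln(a+1)$. The total failure probability is at most $(\delta/K)\sum_{a\ge0}(a+1)^{-2}\le\delta$. Consider any $t$. The case $M_t<3K$ is again trivial. Otherwise, the least power of two $n\ge B=B_t$ is at most $2t$, so its value of $x$ is at most $\lambda+\kappa_t$. Then $\Regq(B)/B\le4\omega\sqrt{1+\kappa_t/\Lambda}$. The average regret of the $w$-player is at most $18\omega\sqrt{(\Gamma+D^2G^2\kappa_t)/(H\Lambda)}$ in case (a), and at most $15\omega\sqrt{1+\kappa_t/\Lambda}$ in case (b). We conclude by $H\Lambda\ge\max\{\Gamma,\Lambda\}$, \eqref{eq:decomp} and \eqref{eq:omega}. \qed

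\subsection{Proof of Theorem~\ref{thm:lower}: the bound $\epsilon_1$}
Let $\Phi=\Phi_t(\ln(1/\delta),D^2G^2)$, and let $\tau$ attain the minimum in \eqref{eq:Phi}. Put $d=\lceil D^2G^2\rceil$ and $\beta=8\epsilon_1=\frac1{32}\min\{1,\Phi^{-1/2}\}$. Then
\begin{equation}\label{eq:beta}
\frac{\beta^2N_\tau}m\le\frac{\ln(1/\delta)}{1024},\qquad\frac{\beta^2(t-\tau)}d\le\frac1{1024}.
\end{equation}

\paragraph{The instances.}
Let $\W=[-\frac1{2G},\frac1{2G}]^d$ and $\nu_w=\frac12\|\cdot\|_2^2$. The range of $\nu_w$ is $d/(8G^2)\le D^2$. Write $\x=2G\w\in[-1,1]^d$. A sample is a triple $\z=(a,\xi,y)\in[d]\times\{\pm1\}\times\{0,1\}$, with loss
\[
\ell(\w;\z)=y(1+\xi x_a)/2.
\]
This loss is affine in $\w$, lies in $[0,1]$, and has gradient norm at most $G$.

Let $P_\circ$ be the uniform law on triples. For $\theta\in\{\pm1\}^d$, let $P_\theta$ draw $(a,\xi)$ uniformly and then draw $y$ with mean $1/2+\beta$ if $\xi=-\theta_a$, and with mean $1/2$ otherwise. The risk is $1/4$ under $P_\circ$, and $\frac14+\frac\beta4(1-\inner\theta\x/d)$ under $P_\theta$. If $\theta'$ differs from $\theta$ in one coordinate, then
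\begin{equation}\label{eq:kls}
\KL(P_\circ\|P_\theta)\le3\beta^2,\qquad\KL(P_\theta\|P_{\theta'})\le6\beta^2/d.
\end{equation}

In the instance $(I,\theta)$, group $I$ has law $P_\theta$ and all other groups have law $P_\circ$. The optimal value is $1/4$, attained at $\x=-\theta$. Let $\hat\x$ be the rescaled output of the learner. On the event $F=\{\inner\theta{\hat\x}\le d/2\}$, the excess risk is at least $\beta/8=\epsilon_1$. Draw $I$ and $\theta$ uniformly and independently. It suffices to show that $F$ has probability greater than $\delta$.

\paragraph{A change of measure.}
Represent the data by a table whose entry $(i,l)$ answers the $l$-th query to group $i$. Let $\PP$ be the joint law of $I$, $\theta$, the learner's random seed and the table. Put $n_0=\lfloor8N_\tau/m\rfloor$. Define $\QQ$ in the same way as $\PP$, except that the first $n_0$ entries of row $I$ are drawn from $P_\circ$. By \eqref{eq:kls} and \eqref{eq:beta},
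\begin{equation}\label{eq:klQP}
\KL(\QQ\|\PP)\le3n_0\beta^2\le\frac{24}{1024}\ln\frac1\delta<\frac1{32}\ln\frac1\delta.
\end{equation}

\paragraph{Under $\QQ$, few informative samples are seen.}
Generate $\QQ$ as follows. Start from a table with all entries drawn from $P_\circ$, independently of $(I,\theta)$. Then overwrite the entries $(I,n_0+1),(I,n_0+2),\dots$ by independent samples $Z_1,Z_2,\dots\sim P_\theta$.

Let $T_i$ be the number of queries to group $i$ in the first $\tau$ rounds when the learner runs on the original table. These counts are independent of $I$, and their sum is at most $N_\tau$. By Markov's inequality, $\QQ(T_I>n_0)\le1/8$. If $T_I\le n_0$, the runs on the two tables agree through round $\tau$. Each later round reads at most one entry of row $I$. On this event, the learner therefore reads no $Z_l$ with $l>t-\tau$.

\paragraph{These samples do not determine $\theta$.}
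Let $\x'=\hat\x$ if the learner never asks for a $Z_l$ with $l>t-\tau$, and let $\x'=0$ otherwise. Then $\x'$ is a function of $Z_1,\dots,Z_{t-\tau}$ and of variables independent of $\theta$. Condition on all coordinates of $\theta$ except $\theta_a$. As $|x_a'|\le1$, the mean of $\theta_ax_a'$ is at most the total variation distance between the two possible laws of $(Z_1,\dots,Z_{t-\tau})$. By \eqref{eq:info}, \eqref{eq:kls} and \eqref{eq:beta},
\[
\E_\QQ[\theta_ax_a']\le\sqrt{3(t-\tau)\beta^2/d}\le1/8.
\]
Markov's inequality for the nonnegative variable $1+\inner\theta{\x'}/d$ gives $\QQ(\inner\theta{\x'}>d/2)\le\frac{9/8}{3/2}=\frac34$. Since $\QQ(\x'\ne\hat\x)\le1/8$, we obtain $\QQ(F)\ge1/8$.

\paragraph{Conclusion.}
Suppose that $\PP(F)\le\delta$. Data processing and the inequality $\kl(p\|p')\ge p\ln(p/p')-p$ give
\[
\KL(\QQ\|\PP)\ge\kl(1/8\,\|\,\delta)\ge\frac18\ln\frac1{8e\delta}\ge\frac1{32}\ln\frac1\delta,
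\]
where the last step uses $8e\le64^{3/4}\le\delta^{-3/4}$. This contradicts \eqref{eq:klQP}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: the bound $\epsilon_2$}
Let $L=\ln(m/\delta)$, $k=\lfloor m/2\rfloor\ge m/3$ and $\beta=2\epsilon_2\le1/12$. Take $\W=[-\beta/G,\beta/G]^k$ and $\x=G\w$. The range of $\frac12\|\w\|_2^2$ is $k\beta^2/(2G^2)\le D^2$.

Index $2k$ of the groups by $(a,\xi)\in[k]\times\{\pm1\}$, and give zero loss to the remaining group, if any. In the instance $\theta\in\{\pm1\}^k$, group $(a,\xi)$ returns $(a,\xi,y)$, where $y$ is Bernoulli with mean $1/2+\xi\theta_a\beta$. The loss is $\frac14+\frac12(y-\xi x_a)$, which satisfies the assumptions. The largest risk equals $\frac12+\frac12\|\x-\beta\theta\|_\infty$. So the excess risk is below $\epsilon_2$ exactly on $F_\theta=\{\|\hat\x-\beta\theta\|_\infty<\beta\}$, and these events are pairwise disjoint.

Let $\PP_\theta$ be the law of the interaction, and suppose that $\PP_\theta(F_\theta)\ge1-\delta$ for all $\theta$. Let $\theta^a$ be $\theta$ with coordinate $a$ flipped. By disjointness, $\sum_a\PP_\theta(F_{\theta^a})\le\delta$. Hence the average of $\PP_{\theta^a}(F_\theta)$ over uniform $(\theta,a)$ is at most $\delta/k$. By data processing and joint convexity, the average of $\KL(\PP_\theta\|\PP_{\theta^a})$ is at least
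\[
\kl(1-\delta\,\|\,\delta/k)\ge(1-\delta)\ln(k/\delta)-\ln2\ge\tfrac{63}{64}(L-\ln3)-\ln2>L/2,
\]
because $L\ge\ln128$. On the other hand, let $T_a$ count the samples from the two groups $(a,\pm1)$. The chain rule gives $\KL(\PP_\theta\|\PP_{\theta^a})\le24\beta^2\E_\theta T_a$. Since $\sum_aT_a\le N_t$, the average is at most $72\beta^2N_t/m\le L/2$, a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
Since $\Lambda\le5L$, we have $\Phi_t(\Lambda,D^2G^2)\ge\Phi/5$. The upper bound for convex losses follows from Theorem~\ref{thm:main}(b) and $\epsilon_\phi\le1$. Without Assumption~\ref{as:loss} we use part (c), whose second term is $O(\Phi^{-1/2})$ when $\Phi\ge L$.

The instances of Theorem~\ref{thm:lower} belong to both classes. In case (i), $\ln(1/\delta)\ge L/2$, so $\Phi_t(\ln(1/\delta),D^2G^2)\le2\Phi$ and $\epsilon_1$ has the required order. In case (ii), the expression minimized in \eqref{eq:Phi} is non-increasing in $\tau$ if $D^2G^2\le L$, and concave in $\tau$ if the schedule is non-increasing. In both situations,
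\[
\Phi=\min\{t/(D^2G^2),\ N_t/(mL)\}.
\]
Taking $\tau=0$ shows that $\epsilon_1\ge\frac1{256}\min\{1,DG/\sqrt t\}$. The condition on $N_t$ gives $\epsilon_2=\frac1{24}\min\{1,\sqrt{mL/N_t}\}$. The larger of the two is $\Omega(\min\{1,\Phi^{-1/2}\})$. \qed

\end{document}
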